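# Certifying Limit Cycles that Contract on Average: a Complete Test and its Worst-Case Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jerray and Fribourg gave sufficient conditions, checked along Euler trajectories, for convergence to a limit cycle whose transverse matrix measure is negative only on average. We give a test that uses one round of one numerical trajectory. It yields a forward invariant tube attracted by a unique, exponentially stable cycle. For $C^2$ vector fields, every exponentially stable cycle passes the test. We then determine the cost of such a proof for $C^r$ fields, $r\ge2$, with known derivative bounds. If a periodic function $\mu$ with negative mean bounds the weighted measure along the cycle, a round of $O(\mathcal I_r(\mu))$ suitably placed steps suffices, where $\mathcal I_r(\mu)$ is an explicit integral. For each $\mu$ of period at least $2\pi$, there is a system for which any proof from pointwise evaluations, even of mere existence, needs this order of evaluations. The width of the tube is optimal in the same worst-case sense. The constants depend only on $r$ and on bounds for the field, the weight and $\mu$. The search for the cycle is not counted.

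## I. Introduction

We study the autonomous system
$$\dot x=f(x),\qquad x\in\mathbb R^n,\ n\ge2,\tag{1}$$
with Jacobian $J=Df$, and write $\xi_y(t)$ for the solution starting at $y$.

Contraction arguments for limit cycles go back to Borg [2]. They use the transverse matrix measure
$$\mu^\perp(x)=\max\{v^\top J(x)v:\ |v|=1,\ v\perp f(x)\}$$
or a weighted version of it, and require it to be negative throughout an invariant region [3]. Giesl [4] proved that a suitable weight exists on the basin of every exponentially stable cycle of a sufficiently smooth field. See also [5] for recent necessary and sufficient criteria.

Jerray and Fribourg [1] keep the Euclidean norm and consider cycles $\gamma$, of period $T$, with
$$\int_0^T\mu^\perp(\gamma(t))\,dt<0.\tag{2}$$
Their Theorem 1 obtains a periodic orbit from an inclusion test on a tube around a constant-step Euler trajectory. Their Theorem 2 obtains convergence from further hypotheses: bounds on return times, and a negative sum of rates along the Euler trajectory of *every* point of the initial disc. In these sums, contraction rates are halved and expansion rates are multiplied by $3/2$.

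Other ways to validate a computed cycle include [6], periodic shadowing [7] and interval enclosures of the Poincaré map [8]. Criteria of Newton–Kantorovich type in the supremum norm, such as [7], require a uniform defect of order $\mathcal K^{-2}$, where $\mathcal K$ bounds the inverse of the linearized operator. Complexity bounds are known for initial value problems [9], [10]. We know of no earlier matching bounds for proving that a limit cycle exists.

Here we ask how many evaluations of $f$ such a proof needs when the cycle contracts only on average. Let $\mu$ be a $T$-periodic bound, with negative mean, for the weighted measure along the cycle. We call it a *profile* (Definition 2). Put
$$g(t)=\int_t^\infty e^{\int_t^s\mu}\,ds,\qquad a(t)=\int_{-\infty}^te^{\frac1{r+1}\int_s^t\mu}\,ds,\tag{3}$$
$$\mathcal I_r(\mu)=\int_0^T\big(a(t)g(t)\big)^{1/r}dt.\tag{4}$$

Our results are the following.

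- One round suffices. It gives an invariant tube, uniqueness of the cycle in that tube, and exponential convergence, without the extra hypotheses of [1, Theorem 2] (Theorems 1 and 2).
- For $C^2$ fields, every exponentially stable cycle passes the test, including those that violate (2). For $C^r$ fields with bounded derivatives, $r\ge2$, an explicit step rule, expressed in terms of the cycle and its profile, uses $O(\mathcal I_r(\mu))$ evaluations. The tube has radius of order $|f|/g$ (Theorem 3).
- For $r\ge2$ and every bounded profile with $T\ge2\pi$, both orders are optimal in the worst case, among all methods that know $f$ only through derivative bounds and pointwise evaluations (Theorem 4).

The main new content lies in Theorems 3 and 4. Their constants do not depend on the dimension, the period, the mean of $\mu$ or the transient growth that $\mu$ allows. In Example 2, the optimal number of evaluations has order $T$. Equally spaced evaluations need order $T^2$, while the test of [1] and the supremum-norm criteria need order at least $T^3$.

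Several ingredients are borrowed. The tube follows [1], and Theorem 1 is a form of the argument of [2] in moving sections [11]. Measuring distances in units of $|f|$ is Liao's device; see [12, §2.2]. Our Riccati estimates are versions of Hille's non-oscillation criteria [13], and (4) has the form of the integrals that characterize weighted Hardy inequalities [14, §1.3]. The exponent $1/(r+1)$ already occurs in Morrison's optimal mesh for an endpoint error [15]. Hiding perturbations between evaluation points is standard in complexity theory [9].

### Plan of the paper

Section II collects local estimates. Section III gives the test. Section IV gives the step rule and the converse, and Section V proves optimality. Section VI states the limits of the results.

## II. Preliminaries

The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\Pi_u$ is the orthogonal projection onto $u^\perp$. A periodic orbit is *exponentially stable* if its nontrivial Floquet multipliers have modulus less than 1. Curves, radii and weights are continuous and piecewise $C^1$ functions of time. At a break point, a dot denotes the right derivative. A *weight* takes symmetric positive definite values. The upper right derivative is $D^+$.

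Fix an integer $r\ge1$ and a real $L\ge1$, and put $q=\max(r,2)$. Let $\mathcal F_q(L)$ be the set of $C^q$ fields with $\|D^kf\|\le L$ for $0\le k\le q$. Any $C^q$ field belongs to such a class after a cutoff outside the bounded region of interest. An *evaluation* at $x$ returns $f(x),\dots,D^{q-1}f(x)$. For $r\le2$, this is the pair $(f(x),J(x))$. The letter $C$ denotes constants that depend only on $r$ and $L$ and may change from line to line.

### Synchronization

Let $f$ be $C^1$ and bounded, and let $x=x(t)$ be a curve that avoids the equilibria. Where the denominator is positive, set
$$\vartheta(t,e)=\frac{\langle f(x),\dot x\rangle-\langle J(x)\dot x,e\rangle}{\langle f(x),f(x+e)\rangle},\qquad F(t,e)=\vartheta(t,e)f(x+e)-\dot x.\tag{5}$$
Suppose that $\dot e=F(t,e)$, $\dot\theta=\vartheta(t,e)$ and $\theta(t_0)=0$. Then $\frac d{dt}(x+e)=\dot\theta f(x+e)$, so
$$x(t)+e(t)=\xi_{x(t_0)+e(t_0)}(\theta(t)).$$
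By (5), $\langle f(x),e\rangle$ is constant. We only use solutions with $e\perp f(x)$.

Given a weight $M$, write $|v|_t=(v^\top M(t)v)^{1/2}$ and
$$\ell(t,e)=\max_{0\ne v\perp f(x)}\frac{v^\top\big(\frac12\dot M+M\,\partial_eF(t,e)\big)v}{v^\top Mv},\qquad d(t)=|\Pi_{f(x)}\dot x|_t.\tag{6}$$
Note that $F(t,0)=-\Pi_{f(x)}\dot x$. Integrating $\partial_eF$ along segments gives, for two solutions $e$ and $\tilde e$,
$$D^+|e|_t\le\Lambda|e|_t+d,\qquad D^+|e-\tilde e|_t\le\Lambda|e-\tilde e|_t.\tag{7}$$
Here $\Lambda(t)$ is any bound for $\ell(t,\cdot)$ on the segment $[0,e]$, respectively $[e,\tilde e]$.

### The weighted measure

**Definition 1.** For a vector $u\ne0$ and matrices $X$, $P\succ0$, $P'$, let
$$\mathcal A(u,X)=X-\frac{uu^\top}{|u|^2}(X+X^\top),\qquad\nu(u,X)=\frac{u^\top Xu}{|u|^2},$$
$$m(u,X,P,P')=\max_{0\ne v\perp u}\frac{v^\top\big(\frac12P'+P\mathcal A(u,X)\big)v}{v^\top Pv}-\nu(u,X).\tag{8}$$
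A weight $P$ is *admissible* if $I\preceq P\preceq LI$ and $\|\dot P\|\le2L$.

Along a solution of (1) we have $m(f,J,I,0)=\mu^\perp-\frac d{dt}\log|f|$. On a cycle, $m(f,J,I,0)$ and $\mu^\perp$ therefore have the same mean.

**Lemma 1.** *Let $f\in\mathcal F_q(L)$, let $P$ be admissible, and let $M=P/|f(x)|^2$. Suppose that $|e|\le\rho|f(x)|$ with $\rho\le1/(2L)$, and let $0\le\varepsilon\le1$. Then the denominator in (5) is at least $|f(x)|^2/2$, and the following hold.*

*(a) If $|\dot x-f(x)|\le\varepsilon|f(x)|$, then $d\le C\varepsilon$ and*
$$|\vartheta-1|\le C(\rho+\varepsilon),\qquad\ell\le m(f(x),J(x),P,\dot P)+C(\rho+\varepsilon).$$

*(b) If $|\dot x|\le\varepsilon|f(x)|$ and $\dot P=0$, then $|\vartheta|$, $\ell$ and $d$ are at most $C\varepsilon$.*

*(c) If $X,\tilde X,P',\tilde P'$ have norm at most $2L$, then*
$$|m(u,X,P,P')-m(\tilde u,\tilde X,P,\tilde P')|\le C\Big(\frac{|u-\tilde u|}{|u|}+\|X-\tilde X\|+\|P'-\tilde P'\|\Big).$$

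*Proof.* Put $u=f(x)$. We have $|f(x+e)-u|\le L\rho|u|$, which bounds the denominator, and $\|J(x+e)-J(x)\|\le L^2\rho$. Differentiation gives
$$\partial_eF=\vartheta J(x+e)-\frac{f(x+e)\big(J(x)\dot x+\vartheta J(x+e)^\top u\big)^\top}{\langle u,f(x+e)\rangle},$$
$$\frac{v^\top\dot Mv}{2v^\top Mv}=\frac{v^\top\dot Pv}{2v^\top Pv}-\frac{u^\top J(x)\dot x}{|u|^2}.$$
The quantities $\vartheta$, $\partial_eF$ and $u^\top J(x)\dot x/|u|^2$ are linear in $\dot x$ and bounded by $C|\dot x|/|u|$. For $\dot x=u$, they are within $C\rho$ of $1$, $\mathcal A(u,J(x))$ and $\nu(u,J(x))$ respectively. Also $d\le\sqrt L\,|\Pi_u\dot x|/|u|$. This proves (a) and (b).

For (c), note that $m$ is bounded by $C$ and depends on $u$ only through $u/|u|$. We may thus assume that the directions of $u$ and $\tilde u$ differ by $\eta\le1/2$, where $\eta\le2|u-\tilde u|/|u|$. A unit vector in one of the hyperplanes $u^\perp,\tilde u^\perp$ lies within $\eta$ of its projection onto the other. For $1/2\le|v|\le1$, the expression in (8) is $C$-Lipschitz in $v$, $u/|u|$, $X$ and $P'$. The claim follows. ∎

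### Numerical trajectories

Given $x_0$ with $f(x_0)\neq0$ and steps $h_i>0$, let $t_0=0$, $t_{i+1}=t_i+h_i$, and
$$x(t_i+s)=\sum_{k=0}^r\frac{s^k}{k!}\,\xi_{x_i}^{(k)}(0)\quad(0\le s\le h_i),\qquad x_{i+1}=x(t_{i+1}).\tag{9}$$
For $r=1$ this is Euler's method. For $r=2$ it adds the term $\frac{s^2}2J(x_i)f(x_i)$. Let $f_i$ be the Taylor polynomial of $f$ of degree $q-1$ at $x_i$. For an admissible weight $P$, define on step $i$
$$\sigma(t)=m\big(f_i(x(t)),Df_i(x(t)),P(t),\dot P(t)\big).$$
Apart from $P$, both $x$ and $\sigma$ use only one evaluation per step.

**Lemma 2.** *Let $f\in\mathcal F_q(L)$, and let the steps be smaller than a suitable constant depending on $r$ and $L$. On step $i$, we have $f(x)\ne0$ and*
$$|\dot x-f(x)|\le Ch_i^r|f(x)|,\qquad|\sigma-m(f(x),J(x),P,\dot P)|\le Ch_i^{q-1}.$$

*Proof.* Let $\xi=\xi_{x_i}$. For $1\le k\le r+1$, every term of $\xi^{(k)}$ contains a factor $f(\xi)$. Hence $|\xi^{(k)}(s)|\le C|f(\xi(s))|\le C|f(x_i)|$ on the step. Taylor's formula bounds $|x-\xi|$ and $|\dot x-\dot\xi|$ by $Ch_i^r|f(x_i)|$.

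Moreover $|x-x_i|\le Ch_i|f(x_i)|$, so $|f(x)|\ge|f(x_i)|/2$. This gives the first estimate. It also gives $|f_i(x)-f(x)|\le Ch_i^q|f(x)|$ and $\|Df_i(x)-J(x)\|\le Ch_i^{q-1}$. Lemma 1(c) gives the second estimate. ∎

We will use the following consequence of $2q-2\ge r$: for $0<h\le1$ and $\delta\ge0$, we have $h^{q-1}\delta\le\frac12(h^r+\delta^2)$.

## III. Existence and attractivity of a limit cycle

Consider a closed curve $x:[0,R]\to\mathbb R^n$ that avoids the equilibria, a weight $M$ with $M(R)=M(0)$, and a radius $\delta(t)>0$. Define the discs and the tube
$$D(t)=\{e\perp f(x(t)):|e|_t\le\delta(t)\},\qquad\mathcal C=\bigcup_{t}\big(x(t)+D(t)\big).$$

**Theorem 1.** *Let $f$ be $C^1$ and bounded. Suppose that, on each $D(t)$, the denominator in (5) is positive and $\ell(t,\cdot)\le\Lambda(t)$, with $\Lambda$ piecewise continuous. Suppose that*
$$\dot\delta>\Lambda\delta+d,\qquad\delta(R)\le\delta(0),\qquad\int_0^R\min_{e\in D(t)}\vartheta(t,e)\,dt>0.\tag{10}$$
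*Then $\mathcal C$ is forward invariant and contains exactly one periodic orbit $\Gamma$. This orbit is exponentially stable, and every solution starting in $\mathcal C$ converges to it exponentially.*

*Proof.* If a solution of $\dot e=F(t,e)$ satisfies $|e|_t=\delta(t)$, then $D^+|e|_t<\dot\delta$ by (7) and (10). Solutions therefore remain in the discs. Since $D(R)\subseteq D(0)$, we obtain a map $\Psi:e(0)\mapsto e(R)$ from $D(0)$ into itself.

Dividing the first inequality of (10) by $\delta$ gives $\int_0^R\Lambda<\log(\delta(R)/\delta(0))\le0$. The discs are convex, so by (7) the map $\Psi$ is a contraction with ratio $\lambda_0=\exp\int_0^R\Lambda<1$. Let $e^*(t)$ be the solution starting at its fixed point. By the last condition of (10), $\theta(R)>0$. Hence $x(0)+e^*(0)$, which is not an equilibrium, lies on a periodic orbit $\Gamma$.

Applied to the variational equation, (6) bounds the norm of $D\Psi(e^*(0))$ by $\lambda_0$. We have $x(0)+\Psi(e)=\xi_{x(0)+e}(\theta_e(R))$. Thus $D\Psi(e^*(0))$ is the monodromy matrix modulo the direction of the flow, and $\Gamma$ is exponentially stable.

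Now extend the data periodically, and take $y=x(t_0)+e(t_0)\in\mathcal C$. The solution $e(t)$ remains in the discs for all $t\ge t_0$. The function $\theta$ is continuous, tends to $+\infty$ by (10), and satisfies $\theta(t)\le\bar\vartheta\,(t-t_0)$, where $\bar\vartheta$ bounds $|\vartheta|$ on the discs. So each $s\ge0$ equals $\theta(t)$ for some $t\ge t_0+s/\bar\vartheta$. Consequently $\xi_y(s)\in\mathcal C$ and, by (7),
$$\operatorname{dist}(\xi_y(s),\Gamma)\le|e(t)-e^*(t)|=O\big(\lambda_0^{s/(\bar\vartheta R)}\big).$$
In particular, $\mathcal C$ contains $\Gamma$ and no other periodic orbit. ∎

For a numerical round, (10) reduces to a scalar Riccati inequality.

**Theorem 2.** *There is a constant $K=K(r,L)$ with the following property. Let $f\in\mathcal F_q(L)$, and consider $N$ steps (9) with $h_i\le1/K$ and $R=t_N\ge1/L$. Let $P$ be admissible with $P(R)=P(0)$. Suppose that $0<\delta\le1/K$ satisfies*
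$$\dot\delta\ge\sigma\delta+K(\delta^2+h_i^r)\quad\text{on each step }i,\tag{11}$$
$$\delta(R)+K\,\frac{|x_N-x_0|}{|f(x_0)|}<\delta(0).\tag{12}$$
*On $[R,R+1]$, close the curve by the segment from $x_N$ to $x_0$, keep $P$ constant, and let $\delta$ return affinely to $\delta(0)$. Then the conclusions of Theorem 1 hold with $M=P/|f(x)|^2$.*

*Proof.* Points of $D(t)$ satisfy $|e|\le\delta|f(x)|$. Take $K$ large. On step $i$, Lemmas 1(a) and 2 give $\vartheta\ge1/2$ and $d\le Ch_i^r$, and allow $\Lambda=\sigma+C(\delta+h_i^r+h_i^{q-1})$. Therefore
$$\Lambda\delta+d\le\sigma\delta+C(\delta^2+h_i^r)<\dot\delta.$$

Put $\varepsilon=|x_N-x_0|/|f(x_0)|$, so that $\varepsilon\le K^{-2}$ by (12). On the closing segment, $|f(x)|\ge|f(x_0)|/2$. Lemma 1(b) allows $\Lambda=C\varepsilon$ there, and gives $|\vartheta|\le C\varepsilon$ and $\Lambda\delta+d\le C\varepsilon<\dot\delta$. The integral in (10) is at least $1/(2L)-CK^{-2}>0$. Theorem 1 applies on $[0,R+1]$. ∎

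**Remark 1.** Conditions (11)–(12) involve $f$ only through $L$ and the $N$ evaluations. They prove the existence of an attracting cycle for every field of $\mathcal F_q(L)$ that shares these evaluations.

**Remark 2.** In [1], $\mu^\perp$ is defined by discarding an eigenvector of $(J+J^\top)/2$ along $f$. Our definition agrees with it when such an eigenvector exists. We use no result of [1], and we do not claim that a particular tube accepted there satisfies (10). The next section shows that, for $C^2$ fields, every cycle satisfying (2) passes our test.

## IV. Choice of the time-steps and converse

Let $f\in\mathcal F_q(L)$, and let $\gamma$ be a nonconstant $T$-periodic solution with orbit $\Gamma$. By Yorke's theorem [16], a nonconstant periodic solution of an $L$-Lipschitz field on Euclidean space has period at least $2\pi/L$.

**Definition 2.** A continuous $T$-periodic function $\mu$ with $|\mu|\le L$ and $\int_0^T\mu<0$ is a *profile* of $\Gamma$ if there is a $T$-periodic $C^1$ weight $P_*$ with $I\preceq P_*\preceq LI$, $\|\dot P_*\|\le L$ and
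$$m(f(\gamma),J(\gamma),P_*,\dot P_*)\le\mu.\tag{13}$$

Under (2), we may take $P_*=I$ and $\mu=\mu^\perp-\frac d{dt}\log|f|$, after increasing $L$ if necessary. Weights are needed in general. If the transverse linearization, in an orthonormal frame, is $\begin{pmatrix}-1&4\\0&-1\end{pmatrix}$, the cycle is exponentially stable although $\mu^\perp\equiv1$. The following standard Lyapunov construction (cf. [4]) covers all cases.

**Proposition 1.** *Every exponentially stable cycle has a profile when $L$ is large enough.*

*Proof.* Take $x=\gamma$ in (5). The variational equation at $e=0$ is $\dot v=\mathcal A(f,J)v$. It preserves the condition $v\perp f$, and its period map on $f(\gamma(0))^\perp$ is the derivative of the Poincaré map.

Let $\Phi(s,t)$ be the transition matrix of $\dot v=(\mathcal A-\nu I)v$. Since $\nu$ has mean zero, the period map is unchanged, and $\Phi$ decays exponentially on $f^\perp$. With $\Pi_t=\Pi_{f(\gamma(t))}$, set
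$$P_*(t)=I-\Pi_t+\int_t^\infty\Pi_t\Phi(s,t)^\top\Phi(s,t)\Pi_t\,ds.$$
This weight is periodic. It is $C^1$ because $\Phi(s,t)\Pi_t=\Phi(s,0)\Pi_0\Phi(0,t)\Pi_t$. Along solutions $v\perp f$ we have $\frac d{dt}v^\top P_*v=-|v|^2$. Hence the left side of (13) is bounded by a negative constant. Multiplying $P_*$ by a constant ensures $P_*\succeq I$. ∎

Fix a profile $\mu$. Let $p=1/(r+1)$, $w(t)=\exp\int_0^t\mu$ and $\lambda=w(T)<1$. Define
$$A(t)=\int_{-\infty}^tw^{-p},\qquad W(t)=\int_t^\infty w,\qquad B(t)=\frac1r\int_t^\infty(AW)^{1/r}\frac wW,\qquad H=\frac{w^p}B.\tag{14}$$
Then $a=w^pA$ and $g=W/w$. Both are at least $1/L$, and $(ag)^{1/r}=w^{-p}(AW)^{1/r}$. For a positive, $T$-periodic, piecewise continuous function $h$, let
$$V_h(t)=\int_{-\infty}^t h^r/w.$$
A shift by $T$ multiplies $w$ and $W$ by $\lambda$, $A$ by $\lambda^{-p}$, $B$ by $\lambda^p$, and $V_h$ by $\lambda^{-1}$. Thus all these integrals converge, and $H$ is periodic.

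The function $H$ is our step rule. Think of $h$ as a local step size, so that $\int_0^T1/h$ counts the steps. The next proposition says that $H$ minimizes this count, up to a constant factor, under the constraint $WV_h\le1$.

**Proposition 2.**

*(a) We have $WV_H\le1$, $H\le L^{2/r}$, $|\dot H|\le2LH$, and*
$$\mathcal J:=\int_0^T\frac{dt}H=\Big(1+\frac1r\Big)\mathcal I_r(\mu).$$

*(b) If $WV_h\le\beta$ everywhere, then $\int_0^Tdt/h\ge(4r\beta)^{-1/r}\mathcal J$.*

*Proof.* (a) Since $A$ increases and $B(t)=\int_t^\infty A^{1/r}\,d(-W^{1/r})$, we have $B\ge(AW)^{1/r}$. Since $B$ decreases and $H^r/w=\dot AB^{-r}$, we get $V_H\le AB^{-r}\le1/W$. Next, $1/H\ge(ag)^{1/r}\ge L^{-2/r}$. Also $\dot H/H=p\mu-\dot B/B$, with $0\le-\dot B/B\le1/(rg)\le L$.

From now on, integrals are over $[0,T]$. Boundary terms cancel because $AB$, $A^{1+1/r}W^{1/r}$, $B^{r+1}/W$ and $B^{r+1}V_h$ are periodic. Two integrations by parts give
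$$\mathcal J=\int\dot AB=\frac1r\int(AW)^{1+1/r}\frac w{W^2}=\Big(1+\frac1r\Big)\int(AW)^{1/r}\dot A.$$
The last integral is $\mathcal I_r(\mu)$.

(b) Let $Y=\int B^{r+1}w/W^2$. Integration by parts and Hölder's inequality for the measure $wW^{-2}dt$ give
$$Y=\int\frac{-(B^{r+1})'}W=\frac{r+1}r\int B^r(AW)^{1/r}\frac w{W^2}\le\frac{r+1}r\,Y^{1-p}(r\mathcal J)^p.$$
Hence $Y\le(1+1/r)^{r+1}r\mathcal J\le4r\mathcal J$. Another integration by parts yields
$$\int B^{r+1}\frac{h^r}w=\int-(B^{r+1})'\,V_h\le\beta Y.$$
By Hölder's inequality again,
$$\mathcal J=\int\Big(B^{r+1}\frac{h^r}w\Big)^p\Big(\frac1h\Big)^{1-p}\le(4r\beta\mathcal J)^p\Big(\int\frac1h\Big)^{1-p}.$$
Since $p/(1-p)=1/r$, this is the claim. ∎

Let $x_0$ satisfy $f(x_0)\ne0$ and $\gamma(0)-x_0\perp f(x_0)$. For $x_0$ near $\Gamma$, this only fixes the origin of time on $\gamma$. Put $\varepsilon_0=|\gamma(0)-x_0|/|f(x_0)|$. Along (9), define the *phase* $\phi$ by
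$$\dot e=F(t,e),\quad\dot\phi=\vartheta(t,e),\quad e(0)=\gamma(0)-x_0,\quad\phi(0)=0.$$
Then $x(t)+e(t)=\gamma(\phi(t))$.

**Theorem 3.** *There are constants $c,\rho>0$, depending only on $r$ and $L$, with the following property. Let $f\in\mathcal F_q(L)$ have a cycle $\Gamma$ with profile $\mu$. Let $0<\tau\le c$ and $\varepsilon_0\le c/g(0)$. Choose steps $h_i\le\tau^{1/r}H(\phi(t_i))$ with $\sum h_i=\infty$.*

*(i) The phase is defined for all $t\ge0$, satisfies $1/2\le\dot\phi\le3/2$, and*
$$|x(t)-\gamma(\phi(t))|\le C|f(x(t))|\Big(\varepsilon_0\,w(\phi(t))+\frac\tau{g(\phi(t))}\Big).\tag{15}$$

*(ii) Suppose that $\varepsilon_0\le c(1-\lambda)/g(0)$. Stop at the time $R$ when $\phi(R)=T$, shortening the last step. This round satisfies the hypotheses of Theorem 2 with $P=P_*(\phi)$ and a radius $\delta\ge\rho/g(\phi)$. Moreover, $\Gamma$ lies in the tube of radius $\delta/2$.*

*(iii) If $h_i=\tau^{1/r}H(\phi(t_i))$ except for the last step, the round has at most $C\tau^{-1/r}\mathcal I_r(\mu)$ steps. For $\tau=c$, this is $O(\mathcal I_r(\mu))$.*

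*Proof.* We will choose $\rho$ first and then $c$. No constant $C$ or $C_j$ below depends on these choices. The functions $\mu,w,g,W,H$ are evaluated at $\phi(t)$. Let $P=P_*(\phi)$, $M=P/|f(x)|^2$ and $E=|e|_t$, so that $|e|\le E|f(x)|$.

*Step 1: a Riccati inequality.* Work on the maximal interval where $E$ is below a small constant $c_0(r,L)$. The steps are small, since $H\le L^{2/r}$. The estimate for $\vartheta$ in Lemma 1(a), which does not involve $P$, and Lemma 2 give
$$|\dot\phi-1|\le C(E+h_i^r)\le1/2.$$
Hence $P$ is admissible. By Proposition 2(a), $H$ varies by a bounded factor on each step, so $h_i^r\le C\tau H^r$. Lemma 1(c) and (13) give
$$m(f(x),J(x),P,\dot P)\le\dot\phi\,\mu+C(E+h_i^r).\tag{16}$$
Use (7) and Lemma 1(a), and take $\phi$ as the independent variable. Then $z=E/w$ satisfies
$$D^+z\le C_1\big(wz^2+\tau H^r/w\big).\tag{17}$$

*Step 2: the error bound.* Let $U=V_H+1/W$. This function increases, and Proposition 2(a) gives
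$$\frac1W\le U\le\frac2W,\qquad U'=\frac{H^r}w+\frac w{W^2}\ge\frac{H^r}w+\frac{wU^2}4.$$
Put $z_0=E(0)\le\sqrt L\,\varepsilon_0$ and
$$\bar z=2C_1\tau\big(U-U(0)\big)+z_0\big(2-W/W(0)\big).$$
Then $\bar z(0)=z_0$, $\bar z^2\le8C_1^2\tau^2U^2+8z_0^2$, and
$$\bar z'\ge2C_1\tau\frac{H^r}w+\frac{C_1\tau}2wU^2+\frac{z_0w}{W(0)}.$$
So $\bar z$ is a supersolution of (17) once $16C_1^2\tau\le1$ and $8C_1z_0W(0)\le1$. Both conditions hold for small $c$, since $W(0)=g(0)$. By comparison,
$$E\le2C_1\tau\,w\big(U-U(0)\big)+2z_0w.\tag{18}$$
We have $wU\le2/g$ and $w=W/g\le g(0)/g$. Therefore $E\le C_2c/g\le C_2cL$, which is less than $c_0/2$ for small $c$. The maximal interval is thus $[0,\infty)$, and (18) proves (i).

*Step 3: the radius.* Set $\delta=\rho\,w\,(U+U(0))$. Then
$$\frac\rho g\le\delta\le\frac{4\rho}g,\qquad\dot\delta=\dot\phi\big(\mu\delta+\rho(H^r+g^{-2})\big)\ge\dot\phi\mu\delta+\frac\rho2(H^r+g^{-2}).$$
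If $c\le\rho/(2C_2)$, then $E\le\delta/2$. If $\rho\le1/(4KL)$, then $\delta\le1/K$. By (16) and Lemma 2,
$$\sigma\delta+K(\delta^2+h_i^r)\le\dot\phi\mu\delta+C(\delta^2+h_i^r)\le\dot\phi\mu\delta+C_3(\rho^2g^{-2}+\tau H^r).$$
Hence (11) holds when also $\rho\le1/(2C_3)$ and $c\le\rho/(2C_3)$.

*Step 4: closing the round.* Since $U(T)=U(0)/\lambda$,
$$\delta(0)-\delta(R)=\rho(1-\lambda)U(0)\ge\rho(1-\lambda)/g(0).$$
Under the hypothesis of (ii), (18) bounds $E(0)$ and $E(R)$ by $Cc(1-\lambda)/g(0)$. Now $x_N-x_0=e(0)-e(R)$, and both $|f(x_N)|$ and $|f(x_0)|$ are within a factor 2 of $|f(\gamma(0))|$. Thus
$$|x_N-x_0|/|f(x_0)|\le Cc(1-\lambda)/g(0),$$
and (12) holds for small $c$. Finally, $P(R)=P(0)$, $R\ge2T/3\ge1/L$, and $h_i\le1/K$ for small $c$. This proves (ii).

*Step 5: counting.* Each full step contributes at least $\tau^{1/r}/C$ to $\int d\phi/H$. Therefore $N\le1+C\tau^{-1/r}\mathcal J$. Since $\mathcal I_r(\mu)\ge TL^{-2/r}\ge2\pi L^{-3}$, (iii) follows. ∎

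**Remark 3.** Take $r=1$. By Theorem 2, Proposition 1 and Theorem 3, a cycle of a $C^2$ field is exponentially stable *if and only if* some Euler round certifies it through (11)–(12), for some $L$. Every sufficiently small constant step $h$ works, with a shortened last step, from a sufficiently close initial point. With $\tau=h/\min H$, (15) is an $O(h)$ bound for all time of the kind stated in [1, Theorem 2]. Its transient term has the full rate $\mu$.

**Example 1.** Consider the Van der Pol system $\dot u_1=u_2$, $\dot u_2=\kappa(1-u_1^2)u_2-u_1$, with $\kappa>0$ small. In the plane, $\mu^\perp=\operatorname{div}f-\nu$, so the Euclidean profile has the same mean as the divergence. The cycle tends to the circle of radius 2 as $\kappa\to0$, so this mean is $-\kappa+o(\kappa)$. The period and the profile stay bounded. Hence $a$ and $g$ have order $1/\kappa$, and Theorem 3 with $r=2$ gives a proof with $O(1/\kappa)$ evaluations of $(f,J)$.

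## V. Optimality

The next theorem bounds from below the cost of any proof, however its evaluation points are chosen.

**Theorem 4.** *Let $r\ge2$ and $L_0\ge1$. There are constants $L,c,C>0$, depending only on $r$ and $L_0$, with the following property. Let $n\ge2$ and $T\ge2\pi$. Let $\mu$ be any continuous $T$-periodic function with $|\mu|\le L_0$ and $\int_0^T\mu<0$. Then some $f\in\mathcal F_r(L)$ has a unit-speed cycle $\gamma$, of period $T$ and with profile $\mu$, such that:*

*(i) For every set $Z\subset\mathbb R^n$ of fewer than $c\,\mathcal I_r(\mu)$ points, some $\hat f\in\mathcal F_r(L)$ agrees with $f$ near $Z$ and has no nonconstant periodic solution in $\mathbb R^n$.*

*(ii) A second periodic orbit of $f$ meets the normal hyperplane at each $\gamma(s)$ within distance $C/g(s)$ of $\gamma(s)$.*

*Proof.* In this proof, constants depend only on $r$ and $L_0$.

*Step 1: the system.* Let $\mu_1$ be the convolution of $\mu$ with a fixed smooth probability density supported in $[-1,1]$. Then $|\mu_1|\le L_0$, and the derivatives of $\mu_1$ up to order $r$ are bounded by $C$. The function $\psi(t)=\int_0^t(\mu-\mu_1)$ is periodic, with $|\psi|\le2L_0$. Hence the functions $w_1,W_1,g_1$ associated with $\mu_1$ are within constant factors of $w,W,g$.

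Put $\varrho=T/2\pi\ge1$, and use coordinates $(s,u,y)\in(\mathbb R/T\mathbb Z)\times\mathbb R\times\mathbb R^{n-2}$ given by
$$x=\big((\varrho+u)\cos(s/\varrho),\ (\varrho+u)\sin(s/\varrho),\ y\big).$$
Let $\chi\ge0$ be a fixed smooth function of $u^2+|y|^2$ that equals 1 on $[0,1/16]$, is positive on $[0,1/4)$, and vanishes beyond. For a smooth periodic function $\epsilon(s)$, consider
$$\dot s=\chi,\qquad\dot u=\chi\big(\mu_1(s)u+4L_0u^2+\epsilon(s)\big),\qquad\dot y=\chi\,\mu_1(s)y,\tag{19}$$
extended by zero outside the solid torus $\mathcal T=\{u^2+|y|^2\le1/4\}$. On $\mathcal T$, the coordinate functions and coordinate vector fields have derivatives of orders $1,\dots,r$ bounded independently of $\varrho$ and $n$. So (19) belongs to $\mathcal F_r(L)$ for a fixed $L$ whenever the $C^r$ norm of $\epsilon$ is at most $C$.

Let $f$ be the field with $\epsilon=0$. The circle $u=0$, $y=0$ is a unit-speed cycle. On it, $\nu=0$ and $v^\top Jv=\mu_1|v|^2$ for $v\perp f$. For $P_*=e^{2\psi+4L_0}I$, the left side of (13) equals $\dot\psi+\mu_1=\mu$. So $\mu$ is a profile when $L$ is large enough.

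Since $g_1'=-\mu_1g_1-1$ and $g_1\ge1/L_0$, the curve $u=1/(4L_0g_1(s))\le1/4$, $y=0$ is also a periodic orbit. This proves (ii).

*Step 2: hiding a perturbation.* Fix a smooth function $b$ with values in $[0,1]$, compactly supported in $(0,1)$ and equal to 1 on $[1/3,2/3]$. The $s$-coordinates of the points of $Z\cap\mathcal T$ cut $\mathbb R/T\mathbb Z$ into arcs.

Suppose first that there are no such points, or that some arc is longer than 1. Choose an interval $[s_0,s_0+1]$ containing none of these coordinates, and let $\hat f=(1-b(s-s_0))f$. A nonconstant periodic solution of $\hat f$ would have $\dot s>0$ and would wind around $\mathcal T$. It would cross the section $s=s_0+1/2$, which consists of equilibria. So there is none.

Otherwise there are at most $|Z|$ arcs $[s_j,s_j+h_j)$, all with $h_j\le1$. On the $j$th arc, put
$$h(s)=h_j,\qquad\epsilon(s)=h_j^r\,b\big((s-s_j)/h_j\big).$$
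The derivatives of $\epsilon$ up to order $r$ are bounded by $C$. Let $\hat f$ be the corresponding field (19). In both cases, $\hat f$ agrees with $f$ near $Z$ and belongs to $\mathcal F_r(L)$ for a fixed $L$.

*Step 3: a periodic solution forces many arcs.* In the second case, suppose that $\hat f$ has a nonconstant periodic solution. It lies in $\{\chi>0\}$, so it defines a bounded solution on $\mathbb R$ of
$$du/ds=\mu_1u+4L_0u^2+\epsilon.$$
The function $z=u/w_1$ tends to 0 as $s\to-\infty$ and satisfies $z'=4L_0w_1z^2+\epsilon/w_1$. Hence $z(s)\ge\int_{-\infty}^s\epsilon/w_1>0$. Integrating $(-1/z)'\ge4L_0w_1$ over $[s,\infty)$ gives $1/z(s)\ge4L_0W_1(s)$. Therefore
$$W(s)\int_{-\infty}^s\epsilon/w\le C\qquad\text{for all }s.$$
On each arc, $w$ varies by a factor at most $e^{L_0}$, and $\epsilon=h^r$ on the middle third. Thus
$$V_h(s)\le3e^{L_0}\int_{-\infty}^{s+1}\epsilon/w.$$
Also $W(s)\le e^{L_0}W(s+1)$. It follows that
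$$WV_h\le C.\tag{20}$$
Proposition 2(b) now gives $|Z|\ge\int_0^T1/h\ge c\,\mathcal I_r(\mu)$ for a suitable $c>0$. This proves (i). ∎

Suppose that a procedure, adaptive or not, is never wrong on $\mathcal F_r(L)$ and asserts that this $f$ has a periodic orbit. If it made fewer than $c\,\mathcal I_r(\mu)$ evaluations, it could make the same run on $\hat f$. This would remain true if each evaluation revealed the whole germ of the field.

To summarize, for $r\ge2$, $T\ge2\pi$, and $L$ large enough in terms of $r$ and the bound on $\mu$:

- Over the fields of $\mathcal F_r(L)$ having a cycle with profile $\mu$, the shortest proof has worst-case size $\Theta(\mathcal I_r(\mu))$. The order is the same for existence alone and for all the conclusions of Theorem 1.
- Over the same fields, the worst-case transverse width of the basin at phase $s$ is $\Theta(1/g(s))$ in units of $|f|$, and the test attains this order.

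**Example 2.** Let $l\ge1$, $T\ge4l+4$ and $G=e^l$. Take $\mu=1$ on $[0,l]$, $\mu=-1$ on $[l+1,T-1]$, and $\mu$ affine in between. The cycle has one expanding stretch, with amplification $G$. Put $k(t)=w(t)\int_{-\infty}^t1/w$. Direct integration gives, up to factors depending on $r$,
$$g\asymp e^{l-t},\quad a\asymp e^{pt},\quad k\asymp e^t\qquad(0\le t\le l),$$
$$g\asymp1+e^{l-(T-t)},\quad a\asymp1+e^{p(2l-t)},\quad k\asymp1+e^{2l-t}\qquad(l\le t\le T).$$
Hence
$$\mathcal I_r(\mu)\asymp T+G^{1/r},\qquad\sup gk\asymp\sup k\asymp G.$$
Now take $r=2$, $T=\sqrt G$ with $G$ large, and the system of Theorem 4. All the methods below use $f$ and $J$.

- Theorem 3 needs $O(T)$ evaluations, which is optimal.
- For evaluations at equally spaced phases, (20) reads $h^2gk\le C$. Any such proof needs at least order $T\sqrt G=T^2$ evaluations.
- A supremum-norm criterion has $\mathcal K$ at least of order $\sup k$. With the defect bound $Ch^2$ available in this class, it requires $h=O(1/G)$, hence at least order $T^3$ evaluations.
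- The radius in [1] grows by a factor at least of order $G$ on the expanding stretch, and condition (17) of that paper requires $h=O(\min\delta)$. The tube has bounded width, so again $h=O(1/G)$ and at least order $T^3$ steps are needed.

## VI. Final Remarks

For $C^2$ fields, one numerical round is enough to certify any exponentially stable limit cycle. In $C^r$, $r\ge2$, the price of contraction that holds only on average is the integral (4), and the step rule $H$ attains it.

These results have three limits.

First, optimality is in the worst case for each profile. A particular system may admit a shorter proof, especially if a formula for $f$ can be exploited.

Second, the step rule and the weight are expressed in terms of the cycle. We count the evaluations in the proof. We do not count the work of locating the cycle, finding the weight or checking the scalar inequalities.

Third, the constants depend on $L$, which includes the conditioning of the weight. We have not optimized them, and we report no numerical experiments. In practice, the bounds in Theorem 1 could be checked directly by interval arithmetic.

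It would be interesting to obtain matching bounds for stiff systems, uniformly in the stiffness.

## References

[1] J. Jerray and L. Fribourg, "Proving the convergence to limit cycles using periodically decreasing Jacobian matrix measures," arXiv:2304.01691, 2023.

[2] G. Borg, "A condition for the existence of orbitally stable solutions of dynamical systems," *Kungl. Tekn. Högsk. Handl.*, no. 153, 1960.

[3] I. R. Manchester and J.-J. E. Slotine, "Transverse contraction criteria for existence, stability, and robustness of a limit cycle," *Systems Control Lett.*, vol. 63, 2014.

[4] P. Giesl, "Converse theorem on a contraction metric for a periodic orbit," arXiv:1808.02689, 2018.

[5] A. Matveev and A. Pogromsky, "Contraction theory: Hausdorff–Riemann measures as set-based Lyapunov functions," arXiv:2603.02797, 2026.

[6] J. E. Franke and J. F. Selgrade, "A computer method for verification of asymptotically stable periodic orbits," *SIAM J. Math. Anal.*, vol. 10, 1979.

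[7] B. A. Coomes, H. Koçak and K. J. Palmer, "Periodic shadowing," in *Chaotic Numerics*, Contemp. Math., vol. 172, 1994.

[8] P. Zgliczyński, "$C^1$ Lohner algorithm," *Found. Comput. Math.*, vol. 2, 2002.

[9] B. Kacewicz, "Asymptotically tight worst case complexity bounds for initial-value problems with nonadaptive information," arXiv:1709.09951, 2017.

[10] B. Zhang and C. Yap, "Covers for initial value problem: complete validated algorithms with complexity analysis," arXiv:2602.00162, 2026.

[11] M. Urabe, *Nonlinear Autonomous Oscillations*. Academic Press, 1967.

[12] S. Gan and D. Yang, "Morse–Smale systems and horseshoes for three dimensional singular flows," arXiv:1302.0946, 2013.

[13] E. Hille, "Non-oscillation theorems," *Trans. Amer. Math. Soc.*, vol. 64, 1948.

[14] V. G. Maz'ya, *Sobolev Spaces*. Springer, 1985.

[15] D. Morrison, "Optimal mesh size in the numerical integration of an ordinary differential equation," *J. ACM*, vol. 9, 1962.

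[16] J. A. Yorke, "Periods of periodic solutions and the Lipschitz constant," *Proc. Amer. Math. Soc.*, vol. 22, 1969.
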